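\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\longthmtitle}[1]{\mbox{}\emph{(#1):}}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\re}{Re}

\usepackage[hidelinks]{hyperref}

\begin{document}

\title{\LARGE \bf Necessary and Sufficient Conditions for Output-Feedback Safety\\ of Linear Systems with Affine Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when some causal output-feedback controller can keep a continuous-time linear time-invariant system within finitely many affine state and input constraints, for all time and from a nonempty open set of initial states. The only assumption is that the constraints hold strictly at some point. We attach to each constraint an escape index, which does not depend on the sensors and measures how fast its margin can grow while all constraints hold. Output-feedback safety is possible exactly when it is possible with full state knowledge and the unobservable modes entering each constraint grow no faster than its index allows. A suitably initialized linear time-invariant controller then suffices. We also give an algebraic test for the full-state case, and an exact test for safety under small persistent disturbances and sensor noise. In the disturbance-free problem, detectability is neither necessary nor sufficient for passing from state to output feedback. For rational data, both output-feedback problems are decidable and NP-hard.
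\end{abstract}

\section{Introduction}

A safety filter corrects a nominal input so that prescribed constraints hold for all time. Control Barrier Functions (CBFs) and their high-order versions (HOCBFs) compute this correction by a quadratic program \cite{AXGT,XB}. When only outputs are measured, the program is tightened to cover the estimation error, and it may become infeasible. The designer then cannot tell whether the fault lies with the barrier, the observer, or the sensors. In stabilization, this is settled before any design begins: stabilizability and detectability say whether a controller exists, and a linear one then suffices. What is the corresponding test for safety?

Existing results mostly analyze a given architecture. Observer-based and backup filters turn error bounds into safety guarantees \cite{WX,AP,vW,MHL}, and set-theoretic methods study invariance under output feedback \cite{Dorea,AR}. With full state information, \cite{MMOA} characterizes the linear stabilizing gains that satisfy given HOCBF inequalities. Our starting point is the work of Mousavi, Mestres, and Ames \cite{MMA}, who ask which state information a safety filter needs. They associate with each affine constraint a polynomial $\mu_i$ that collects the unobservable modes entering it, and show that the HOCBF functional is detectable exactly when $\mu_i$ is Hurwitz. Their safety guarantee assumes that the tightened program stays feasible. In \cite{MNA}, the same detectability property characterizes when a certificate on the measurements transfers to the true state, under boundedness assumptions and without hidden modes on the imaginary axis. These results leave open when a safe controller exists at all. An altitude floor or a minimum headway, for instance, can be respected under growing uncertainty, provided the remaining constraints let the margin grow as well.

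How fast a margin can grow is a question about linear differential inequalities. Real eigenvalues are known to govern related questions for convex processes \cite{AFO,EC}. For systems without inputs, the existence of a trajectory that stays in a polyhedron is decidable \cite{OSW}. In discrete time, layered real exponentials were proposed as witnesses for such trajectories \cite{LH}. Their existence for general polyhedral relations was recently proved decidable \cite{Loop1,Loop2} and NP-complete \cite{Loop2}. We claim no priority on the existence of a single trajectory. Output feedback requires the exact growth limit of every constraint, including its polynomial order, and one controller that serves an open set of states. Our proofs use elimination from behavioral theory \cite{PW}, Laplace transforms of nonnegative solutions as in oscillation theory \cite{GL}, and an encoding of binary variables due to Matsui \cite{Matsui}.

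We obtain the test for linear time-invariant (LTI) systems with strictly feasible affine constraints. First, we compute for each constraint an escape index $(\Lambda_i,\kappa_i)$ and prove that it is the exact growth limit of the margin. Second, we prove that some output-feedback controller keeps an open set safe if and only if this is possible with full state knowledge and, for every $i$, the roots of $\mu_i$ lie in $\re s\leq\Lambda_i$, with multiplicity at most $\kappa_i$ on the boundary. An LTI controller then suffices. We also characterize the full-state problem, and show that small persistent disturbances and noise cost exactly one unit of multiplicity on the imaginary axis (Theorem~\ref{thm:main}). Third, we identify the functional that the sensors must observe, recover the Hurwitz condition of \cite{MMA} as the exact robust condition for two-sided constraints around a stabilizable equilibrium, and prove decidability and NP-hardness.

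\section{Problem Formulation}
\label{sec:problem}

This section defines safety for arbitrary controllers and collects the algebraic tools.

\emph{Notation:}
We write $\partial=d/dt$ and $\hat\varphi(s)=\int_0^\infty e^{-st}\varphi(t)\,dt$. For $\varphi\geq0$ and real $s$, this integral may be $+\infty$. Inequalities hold entrywise and, for signals, almost everywhere. For $\lambda\in\mathbb C$, $\mathcal E_\lambda$ is the set of functions $P(t)e^{\lambda t}$ with $P$ a scalar or vector polynomial. The \emph{order} of such a function is $\ord(Pe^{\lambda t})=1+\deg P$, with $\ord 0=0$. It equals the order of the pole of its transform. An \emph{exponential polynomial} is a finite sum of such functions. A subscript $J$ selects the rows indexed by $J$.

\subsection{Affine Constraints and Output Feedback}

The plant is
\begin{equation}
 \dot x=Ax+Bu,\qquad y=Cx,\qquad x\in\R^n,
 \label{eq:plant}
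\end{equation}
and the constraints are
\[
 h_i:=f_i^\top x+g_i^\top u+d_i\geq0,\qquad i=1,\ldots,p.
\]
They define a possibly unbounded polyhedron $\mathcal S$ of pairs $(x,u)$. \emph{Throughout, we assume that all constraints are strict at some point $(x^\circ,u^\circ)$.} This point need not be an equilibrium.

A trajectory is a solution of \eqref{eq:plant} on $[0,\infty)$ with locally integrable input. It is \emph{safe} if it satisfies all constraints. The \emph{viability kernel} $\mathcal K$ is the convex set of initial states of safe trajectories. These are the states that can be kept safe with full state knowledge.

A \emph{controller} is any causal map from output signals to input signals. It may be nonlinear, time-varying, or infinite-dimensional. A closed-loop trajectory is one whose input is the image of its output. The controller \emph{keeps $X_0$ safe} if a closed-loop trajectory starts at each point of $X_0$ and all such trajectories are safe.

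\begin{definition}\longthmtitle{Output-feedback safety}
\label{def:safety}
The system is \emph{output-feedback safe} if some controller keeps a nonempty open set $X_0$ safe. It is \emph{robustly output-feedback safe} if, for some $\eta>0$, one controller keeps such a set safe for
\begin{equation}
 \dot x=Ax+Bu+\delta,\qquad y=Cx+\nu,
 \label{eq:disturbed}
\end{equation}
and all measurable $\delta,\nu$ with $\|\delta(t)\|,\|\nu(t)\|\leq\eta$.
\end{definition}

Let $\mathcal U$ be the unobservable subspace of $(A,C)$. Following \cite{MMA}, let $\mu_i$ be the monic polynomial of least degree such that $f_i^\top\mu_i(A)v=0$ for all $v\in\mathcal U$. The multiplicity of $\lambda$ as a root of $\mu_i$ is the largest order of the pole at $\lambda$ of $f_i^\top(sI-A)^{-1}v$ over $v\in\mathcal U$.

\subsection{Polynomial Preliminaries}
\label{subsec:prelim}

We homogenize the constraints with a constant signal $\tau$. Put $w=(x,u,\tau)$ and
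\[
 h_0:=\tau,\qquad h_i:=f_i^\top x+g_i^\top u+d_i\tau,
\]
and write $h=Hw$. The equations $\dot x=Ax+Bu$, $\dot\tau=0$ take the form $\Xi(\partial)w=0$ for a polynomial matrix $\Xi$. A solution is \emph{nonnegative} if $h_0,\ldots,h_p\geq0$. Nonnegative trajectories form a convex cone that is invariant under forward time shifts, and the safe trajectories are those with $\tau=1$. A \emph{mode at $\lambda$} is a possibly complex solution $w\in\mathcal E_\lambda$. The following fact is standard.

\begin{lemma}\longthmtitle{Solvability in $\mathcal E_\lambda$}
\label{lem:solve}
Let $M$ be a polynomial matrix and $b\in\mathcal E_\lambda$. Then $M(\partial)w=b$ has a solution in $\mathcal E_\lambda$ if and only if $r(\partial)b=0$ for every polynomial row $r$ with $rM=0$. For real $M$, $\lambda$, and $b$, the same holds over $\R$.
\end{lemma}

\begin{proof}
Both properties are preserved by unimodular transformations, so we may take $M$ in Smith form. Every nonzero scalar polynomial in $\partial$ maps the scalar functions in $\mathcal E_\lambda$ onto themselves. Both properties therefore say that $b$ vanishes in the zero rows of $M$.
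\end{proof}

For nonempty $J\subseteq\{0,\ldots,p\}$, consider the real polynomial rows $r$ such that $rH_J$ is a polynomial combination of the rows of $\Xi$. Let the rows of $R_J$ generate this module, with $R_J=0$ if it is trivial. Every trajectory satisfies $R_J(\partial)h_J=0$ on $(0,\infty)$ in the sense of distributions. Conversely, Lemma~\ref{lem:solve} shows that every real $b\in\mathcal E_\lambda$, $\lambda\in\R$, with $R_J(\partial)b=0$ equals $h_J$ for some real mode at $\lambda$. Define
\[
 \Sigma_J:=\{\lambda\in\R:\ R_J(\lambda)v=0\text{ for some }v\geq0,\ \|v\|=1\}.
\]
This set is closed and semialgebraic. It consists of the rates at which the margins in $J$ can evolve as a nonzero nonnegative exponential.

Suppose $R(\partial)\varphi=0$ on $(0,\infty)$, where $R$ is a polynomial matrix and $\varphi$ is locally integrable on $[0,\infty)$. After extending $\varphi$ by zero, $R(\partial)\varphi$ is a distribution supported at $0$. Hence there is a polynomial vector $\rho$ such that
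\begin{equation}
 R(s)\hat\varphi(s)=\rho(s)
 \label{eq:laplace}
\end{equation}
wherever $\hat\varphi(s)$ converges absolutely. If $R=R_J$, $\varphi\geq0$, and $s$ is real, a finite $\hat\varphi(s)$ thus belongs to
\[
 \mathcal P(s):=\{\gamma\geq0:\ R_J(s)\gamma=\rho(s)\}.
\]
For $s\notin\Sigma_J$, this polyhedron has two properties.
\begin{enumerate}
\item[(P1)] It is bounded, locally uniformly in $s$, because the minimum of $\|R_J(s)v\|$ over nonnegative unit vectors is positive and continuous.
\item[(P2)] By Cramer's rule, its vertices are values at $s$ of finitely many rational vector functions, whose denominators are minors of $R_J$.
\end{enumerate}

\subsection{Output-Feedback Solvability Problem}

\begin{problem}
Characterize both properties in Definition~\ref{def:safety} in terms of $(A,B,C)$ and $\mathcal S$, and construct a finite-dimensional controller whenever any controller exists.
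\end{problem}

As in local stabilization, $X_0$ is not prescribed. The problem for a prescribed set includes deciding whether one given trajectory stays in a polyhedron, a Skolem-type question \cite{OSW} that we do not address. Corollary~\ref{cor:information} locates the safe open sets and bounds their size from below.

\section{Growth Limits of Safety Margins}
\label{sec:growth}

This section determines how fast each $h_i$ can grow along nonnegative trajectories. The output matrix plays no role.

\subsection{Convergence Across Gaps}

Inputs are arbitrary, so a trajectory need not have a Laplace transform at all. The next lemma shows that nonnegativity forces convergence throughout any gap of $\Sigma_J$. We use Landau's theorem \cite[Ch.~II, Thm.~5b]{Widder}: if the transform of a nonnegative function has a finite abscissa of convergence, then it has no analytic continuation to a neighborhood of that real point.

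\begin{lemma}\longthmtitle{Gap lemma}
\label{lem:gap}
Let $-\infty\leq\lambda<\Lambda\leq\infty$ and $\Sigma_J\cap(\lambda,\Lambda)=\emptyset$. Let $\varphi\geq0$ be locally integrable on $[0,\infty)$ with $R_J(\partial)\varphi=0$ on $(0,\infty)$. If $\Lambda<\infty$, assume $\hat\varphi(\Lambda)<\infty$. Then $\hat\varphi(s)<\infty$ for all $s>\lambda$.
\end{lemma}

\begin{proof}
Let $a:=\inf\{s:\hat\varphi(s)<\infty\}\leq\Lambda$, with $\inf\emptyset=\infty$, and suppose that $a>\lambda$. Order the field $\R(s)$ by the sign immediately to the left of $a$, or for large $s$ if $a=\infty$. No such point lies in $\Sigma_J$, so $R_J$ has no nonzero nonnegative kernel vector over this field. Gordan's theorem of the alternative holds over every ordered field. It gives a rational row $r$ such that all entries $\pi_j$ of $rR_J$ are positive. Multiplying by a square makes $r$ polynomial. Thus
\begin{equation}
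 \sum_{j\in J}\pi_j(\partial)\varphi_j=0,
 \label{eq:certificate}
\end{equation}
where each $\pi_j$ is a polynomial that is positive just left of $a$. Let $N:=\max_j\deg\pi_j$.

\emph{Case $a=\infty$.}
For large $\sigma$, we have $\pi_j(s)=\sum_{k=0}^Nc_{jk}(s-\sigma)^k$ with $c_{jk}\geq0$ and $c_{j0}>0$. Let $\mathcal I$ denote integration from $0$. By \eqref{eq:certificate},
\[
 \sum_{j,k}c_{jk}\,\mathcal I^{N-k}(e^{-\sigma t}\varphi_j)
\]
has zero $N$th derivative, so it is a polynomial. Its terms are nonnegative. Taking transforms at $1$ with Tonelli's theorem gives $\sum_{j,k}c_{jk}\hat\varphi_j(\sigma+1)<\infty$, a contradiction.

\emph{Case $a<\infty$.}
We have $\hat\varphi(a)<\infty$. This is assumed if $a=\Lambda$, and otherwise follows from (P1) and monotone convergence. Replacing $\varphi$ by $e^{-at}\varphi$ and $\pi_j(s)$ by $\pi_j(s+a)$, we may take $a=0$.

Write $\pi_j=(-s)^{n_j}\tilde\pi_j$ with $\tilde\pi_j(0)>0$. The Bernstein coefficients of degree $N-n_j$ of $\tilde\pi_j$ on $[-\epsilon,0]$ tend to $\tilde\pi_j(0)$ as $\epsilon\downarrow0$. Hence, for some $\epsilon>0$,
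\[
 \pi_j(s)=\sum_{k=0}^Nc_{jk}(-s)^k(s+\epsilon)^{N-k},\qquad c_{jk}\geq0.
\]
Apply \eqref{eq:laplace} to \eqref{eq:certificate} and divide by $(s+\epsilon)^N$. This gives
\begin{equation}
 \sum_{k=0}^N(-s)^k\hat\psi_k(s)=\Phi(s),\qquad s>0,
 \label{eq:induction}
\end{equation}
where $\hat\psi_k:=(s+\epsilon)^{-k}\sum_jc_{jk}\hat\varphi_j$. Each $\psi_k$ is nonnegative and integrable, and $\Phi$ is analytic in $\re s>-\epsilon$.

We claim that any identity \eqref{eq:induction} with these properties forces $\hat\psi_k(s)<\infty$ for all $k$ and all $s>-\epsilon$. For $N=0$, this is Landau's theorem. For $N\geq1$, letting $s\downarrow0$ gives $\hat\psi_0(0)=\Phi(0)$. By Tonelli's theorem, the tail $T(t):=\int_t^\infty\psi_0\geq0$ satisfies
\begin{equation}
 \hat T(s)=\big(\hat\psi_0(0)-\hat\psi_0(s)\big)/s
 \label{eq:tail}
\end{equation}
for all real $s\neq0$, where both sides may be $+\infty$. Subtract $\Phi(0)$ from \eqref{eq:induction} and divide by $-s$:
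\[
 \hat T+\hat\psi_1+\sum_{k=2}^N(-s)^{k-1}\hat\psi_k=\frac{\Phi(0)-\Phi(s)}{s}.
\]
All terms other than $\hat T$ stay bounded as $s\downarrow0$, so $T$ is integrable. The last identity is therefore of the form \eqref{eq:induction} with $N-1$ in place of $N$. By induction and nonnegativity, $\hat T,\hat\psi_1,\ldots,\hat\psi_N$ are finite for $s>-\epsilon$. By \eqref{eq:tail}, so is $\hat\psi_0$, which proves the claim.

For each $j$, some $c_{jk}$ is positive. By Tonelli's theorem, $\hat\varphi_j(s)<\infty$ for $s>-\epsilon$. This contradicts $a=0$.
\end{proof}

\subsection{Escape Indices}

Algorithm~\ref{alg:index} scans the real rates from the top. At each pass it finds constraints whose margins can grow at the highest remaining rate, and removes them. Those margins can absorb any slower motion, so they do not restrict later passes.

\begin{algorithm}[t]
\caption{Escape indices}
\label{alg:index}
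\begin{algorithmic}[1]
\State $J\gets\{0,\ldots,p\}$, $\Lambda\gets\infty$.
\While{$J\neq\emptyset$}
\State $\lambda\gets\sup\big(\Sigma_J\cap(-\infty,\Lambda)\big)$, with $\sup\emptyset=-\infty$.
\State \emph{Case A: $\lambda=-\infty$.} Set $I\gets J$ and all $k_i\gets0$.
\State \emph{Case B: $\lambda=\Lambda$.} Choose $I\neq\emptyset$ that is the support of a nonnegative vector in $\ker R_J(s)$ for a sequence $s\uparrow\Lambda$. Set all $k_i\gets0$.
\State \emph{Case C: $-\infty<\lambda<\Lambda$.} For $i\in J$, let $k_i$ be the largest $\ord b_i$ over the real solutions $b\in\mathcal E_\lambda$ of $R_J(\partial)b=0$ that are nonnegative for large $t$. Set $I\gets\{i\in J:k_i\geq1\}$.
\State $(\Lambda_i,\kappa_i)\gets(\lambda,k_i)$ for $i\in I$.
\State $J\gets J\setminus I$, $\Lambda\gets\lambda$.
\EndWhile
\end{algorithmic}
\end{algorithm}

The algorithm is well defined. In Case B, a suitable $I$ exists because there are finitely many supports. In Case C, $\lambda\in\Sigma_J$ by closedness, so $I\neq\emptyset$. To see that $k_i$ is finite, shift $b$ so that $b\geq0$ on $[0,\infty)$. For $s\in(\lambda,\Lambda)$, $\hat b(s)$ is a convex combination of the vertices of $\mathcal P(s)$. By (P2), $\ord b_i$ is at most the largest degree of a minor of $R_J$. There are at most $p+1$ passes.

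\begin{definition}\longthmtitle{Escape index and tolerance}
The pair $(\Lambda_i,\kappa_i)$ is the \emph{escape index} of constraint $i$. Its \emph{tolerance} at $\lambda\in\mathbb C$ is
\[
 m_i(\lambda):=\begin{cases}
 \infty,&\re\lambda<\Lambda_i,\\
 \kappa_i,&\re\lambda=\Lambda_i,\\
 0,&\re\lambda>\Lambda_i.
 \end{cases}
\]
\end{definition}

\begin{theorem}\longthmtitle{Exact growth limits}
\label{thm:growth}
\leavevmode
\begin{enumerate}
\item[(a)] For every nonnegative trajectory and every real $\sigma$ with $m_i(\sigma)<\infty$,
\begin{equation}
 \hat h_i(\sigma+\epsilon)=O(\epsilon^{-m_i(\sigma)})\quad\text{as }\epsilon\downarrow0.
 \label{eq:upper}
\end{equation}
If $\Lambda_i=-\infty$, then $h_i=0$.
\item[(b)] For each $i$ in a subset of $\{0,\ldots,p\}$, fix $\sigma_i\in\R$ and an integer $1\leq\ell_i\leq m_i(\sigma_i)$. Some nonnegative trajectory, which is a sum of at most $p+1$ real modes, satisfies
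\begin{equation}
 h_i(t)\geq(1+t)^{\ell_i-1}e^{\sigma_it},\qquad t\geq0,
 \label{eq:lower}
\end{equation}
for all these $i$ simultaneously.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Fix a nonnegative trajectory. We show by induction that $\hat h_J(\Lambda)<\infty$ at the start of each pass with $\Lambda<\infty$, and prove the assertion for $i\in I$ along the way.

In Case B, $\Lambda$ does not change, so the induction hypothesis persists. It gives \eqref{eq:upper} for $i\in I$ when $\Lambda<\infty$. When $\Lambda=\infty$, there is nothing to prove.

In Cases A and C, Lemma~\ref{lem:gap} shows that $\hat h_J(s)$ is finite for all $s>\lambda$. For $s\in(\lambda,\Lambda)$, it is a convex combination of the vertices of $\mathcal P(s)$. In Case A, (P2) then bounds $\hat h_J(s)$ by a polynomial in $|s|$ as $s\to-\infty$. The transform of a nonzero nonnegative function grows exponentially there, so $h_J=0$.

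In Case C, retain those rational functions $\gamma$ in (P2) that give a vertex for a sequence $s\downarrow\lambda$. They supply all vertices for $s$ close to $\lambda$. Each satisfies $R_J\gamma=\rho$ identically, and each of its nonzero entries has a positive leading Laurent coefficient at $\lambda$. Define
\[
 b(t):=\operatorname*{Res}_{s=\lambda}e^{st}\gamma(s)\in\mathcal E_\lambda.
\]
Then $R_J(\partial)b=\operatorname{Res}_{s=\lambda}e^{st}\rho(s)=0$, and $b\geq0$ for large $t$. The order of the pole of $\gamma_i$ at $\lambda$ equals $\ord b_i$, which is at most $k_i$. Hence $\hat h_i(\lambda+\epsilon)=O(\epsilon^{-k_i})$ for all $i\in J$. Together with finiteness for $s>\lambda$, this gives \eqref{eq:upper} for $i\in I$. For $i\in J\setminus I$, monotone convergence gives $\hat h_i(\lambda)<\infty$, as the induction requires.

(b) We choose one solution $b$ of $R_J(\partial)b=0$ for each pass of type B or C, starting from the last pass.

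In Case C, add solutions that attain the maxima $k_i$. Leading coefficients are positive and cannot cancel, so $\ord b_i=k_i$ for all $i\in J$. In Case B, take $b=ve^{st}$, where $v\geq0$ has support $I$. Choose $s<\Lambda$ larger than the exponents of all later passes and than the prescribed $\sigma_i$, $i\in I$. This is possible because all these numbers are smaller than $\Lambda$.

In both cases $b$ vanishes on $J\setminus I$, and the exponents decrease strictly from each pass to the next. Lift each $b$ to a real mode and add the modes. Consider $h_i$ along the sum. Modes of passes before the removal of $i$ contribute zero, and modes of later passes have smaller exponents. Thus $h_i=0$ if $i$ is removed in Case A, and otherwise $h_i$ is asymptotic to the eventually positive entry $b_i$ of its own pass. For prescribed $i$, this entry eventually exceeds a positive multiple of $t^{\ell_i-1}e^{\sigma_it}$. A time shift and a scaling give nonnegativity and \eqref{eq:lower}.
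\end{proof}

By (a) and (b), a nonnegative trajectory satisfying \eqref{eq:lower} exists if and only if $\ell_i\leq m_i(\sigma_i)$. In particular, the indices do not depend on the choices made in Algorithm~\ref{alg:index}.

\section{Solvability of Output-Feedback Safety}
\label{sec:solvability}

This section compares the uncontrollable and unobservable modes with the tolerances. The comparison consists of three conditions, which play the roles of viability, stabilizability, and detectability.
\begin{enumerate}
\item[(V)] $\Lambda_i>-\infty$ for $i=0,\ldots,p$.
\item[(S)] For every $\lambda\in\mathbb C$ and nonzero $q\in\mathbb C^n$ with $q^\top[\lambda I-A\ \ B]=0$, there is a mode at $\lambda$ with $\tau=0$, $q^\top x(0)\neq0$, and $\ord h_i\leq m_i(\lambda)$ for $i=1,\ldots,p$.
\item[(D)] For $i=1,\ldots,p$, every root $\lambda$ of $\mu_i$ has multiplicity at most $m_i(\lambda)$.
\end{enumerate}
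Only (D) involves $C$, and (S) is vacuous when $(A,B)$ is controllable.

For the robust problem, let (V$'$) be the condition that $m_i(0)\geq1$ for $i=0,\ldots,p$. Put $m_i'(\lambda):=m_i(\lambda)-1$ if $\re\lambda=0$, and $m_i'(\lambda):=m_i(\lambda)$ otherwise. Let (S$'$) and (D$'$) be (S) and (D) with $m_i'$ in place of $m_i$.

\subsection{Necessity for Arbitrary Controllers}

\begin{proposition}\longthmtitle{Necessity}
\label{prop:necessity}
If $\mathcal K$ has nonempty interior, then (V) and (S) hold. If the system is output-feedback safe, then (V), (S), and (D) hold.
\end{proposition}

\begin{proof}
\emph{(V).}
An interior point $x_0$ of $\mathcal K$ can be written as $(1-\theta)x_1+\theta x^\circ$ with $x_1\in\mathcal K$ and $0<\theta<1$. The projection of $\mathcal S$ onto the state space is closed, so it contains $\mathcal K$. Hence all constraints are strict at $(x_0,u_0)$ for some $u_0$. Apply $u_0$ for a time so short that they stay strict and the state stays in $\mathcal K$, and then continue safely. No $h_i$ is zero along this trajectory, so Theorem~\ref{thm:growth}(a) gives (V).

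\emph{(S).}
Suppose (S) fails for $(\lambda,q)$. Write $m_i=m_i(\lambda)$, and let $i$ range over the indices $i\geq1$ with $m_i<\infty$. The equations
\begin{gather*}
 (\partial-A)x-Bu=0,\qquad q^\top x=e^{\lambda t},\\
 (\partial-\lambda)^{m_i}(f_i^\top x+g_i^\top u)=0
\end{gather*}
have no solution in $\mathcal E_\lambda$. By Lemma~\ref{lem:solve}, there are a polynomial row $a$ and polynomials $r,r_i$, with $r(\lambda)\neq0$, such that
\begin{multline}
 a(\partial)(\dot x-Ax-Bu)+r(\partial)q^\top x\\
 +\sum_ir_i(\partial)(\partial-\lambda)^{m_i}(f_i^\top x+g_i^\top u)=0
 \label{eq:dual}
\end{multline}
for all signals $x,u$.

Apply \eqref{eq:dual} to the difference of two safe trajectories, with margins $h^+$ and $h^-$, chosen so that $c:=q^\top(x^+(0)-x^-(0))\neq0$. Then $q^\top(x^+-x^-)=ce^{\lambda t}$. At $s=\lambda+\epsilon$, \eqref{eq:laplace} reads
\[
 \frac{c\,r(s)}{\epsilon}+\sum_ir_i(s)\epsilon^{m_i}\big(\hat h_i^+(s)-\hat h_i^-(s)\big)=\rho(s).
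\]
Since $|\hat h_i^\pm(s)|\leq\hat h_i^\pm(\re\lambda+\epsilon)$, \eqref{eq:upper} shows that the sum is bounded as $\epsilon\downarrow0$. The first term is unbounded, a contradiction.

\emph{(D).}
Let a controller keep the open set $X_0$ safe. Then $X_0\subseteq\mathcal K$, so (V) and (S) hold. Fix a closed-loop trajectory $(x,u)$ from $X_0$. For small $v\in\mathcal U$, the pairs $(x\pm e^{At}v,u)$ start in $X_0$ and have the same output. They are therefore closed-loop trajectories, and their safety gives
\begin{equation}
 h_i(t)\geq|f_i^\top e^{At}v|
 \label{eq:forced}
\end{equation}
along $(x,u)$. If $m_i(\lambda)<\infty$, then \eqref{eq:upper} shows that the transform of $f_i^\top e^{At}v$ converges for $\re s>\re\lambda$ and is $O(\epsilon^{-m_i(\lambda)})$ at $s=\lambda+\epsilon$. Its pole at $\lambda$ thus has order at most $m_i(\lambda)$, which is (D).
\end{proof}

Inequality \eqref{eq:forced} holds for every controller that keeps an open set safe. A growing hidden mode in a constraint therefore forces a growing margin, whatever the design.

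\begin{proposition}\longthmtitle{Robust necessity}
\label{prop:robust}
If the system is robustly output-feedback safe, then (V$'$), (S$'$), and (D$'$) hold.
\end{proposition}

\begin{proof}
Taking $\delta=\nu=0$ gives (V), (S), and (D). It remains to prove (V$'$) and to treat $\re\lambda=0$. Fix an undisturbed closed-loop trajectory $(x,u)$ from $X_0$.

\emph{(V$'$).}
For a small constant vector $v$, $(x+v,u)$ solves \eqref{eq:disturbed} with $\delta=-Av$ and $\nu=-Cv$, and its measured output is unchanged. Hence $h_i$ has a positive lower bound along $(x,u)$ whenever $f_i\neq0$. Also $h_0=1$. By \eqref{eq:upper}, every index in $J_0:=\{j:m_j(0)=0\}$ has $j\geq1$ and $f_j=0$. Moreover, $h_j$ is integrable along every nonnegative trajectory for $j\in J_0$.

Suppose $J_0\neq\emptyset$. By integrability, there is a time $t_0$ at which each $h_j$, $j\in J_0$, is below its value at $(x^\circ,u^\circ)$. A small positive multiple $v$ of $u^\circ-u(t_0)$ then satisfies $g_j^\top v>0$ for all $j\in J_0$. Let $(\tilde x,\tilde u)$ be a closed-loop response from $X_0$ to $\delta=Bv$, $\nu=0$. The pair $(\tilde x,\tilde u+v)$ solves \eqref{eq:plant} and has $h_i\geq g_i^\top v$ for $i\geq1$. Theorem~\ref{thm:growth}(b) provides a nonnegative trajectory with $h_i\geq1$ for $i\notin J_0$. Adding a large multiple of it gives a nonnegative trajectory with $h_j\geq g_j^\top v>0$ on $J_0$. This contradicts integrability.

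Now let $\re\lambda=0$. We use $\nu=0$ and the disturbances $\pm\delta$, where $\delta(t)=v\cos(|\lambda|t)$ for a small nonzero real vector $v$. The transform $\hat\delta$ has a simple pole at $\lambda$.

\emph{(S$'$).}
If (S$'$) fails for $(\lambda,q)$, then \eqref{eq:dual} holds with $m_i-1$ in place of $m_i$. Choose $v$ with $q^\top v\neq0$, and take closed-loop responses $(x^\pm,u^\pm)$ to $\pm\delta$ from one point of $X_0$. Their average is a safe trajectory of \eqref{eq:plant}. Since $h_i^\pm\geq0$, each $h_i^\pm$ satisfies \eqref{eq:upper}. Apply \eqref{eq:dual} to their difference and take transforms at $s=\lambda+\epsilon$:
\begin{multline*}
 2a(s)\hat\delta(s)+\frac{2r(s)q^\top\hat\delta(s)}{\epsilon}\\
 +\sum_ir_i(s)\epsilon^{m_i-1}\big(\hat h_i^+(s)-\hat h_i^-(s)\big)=\rho(s).
\end{multline*}
The second term has exact order $\epsilon^{-2}$, and all others are $O(\epsilon^{-1})$. This is a contradiction.

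\emph{(D$'$).}
Let $\lambda$ be a root of $\mu_i$ of multiplicity $k$. Choose $v\in\mathcal U$ so that $f_i^\top(sI-A)^{-1}v$ has a pole of order $k$ at $\lambda$. The disturbances $\pm\delta$ do not affect the output. As in \eqref{eq:forced},
\[
 h_i(t)\geq\Big|\int_0^tf_i^\top e^{A(t-t')}\delta(t')\,dt'\Big|
\]
along $(x,u)$. The transform of the integral has a pole of order $k+1$ at $\lambda$. By \eqref{eq:upper}, $k+1\leq m_i(\lambda)$.
\end{proof}

\subsection{Sufficiency of Linear Controllers}

The controller follows a reference whose margins grow fast enough to cover the errors that feedback does not remove. Given two safe trajectories and $\theta\in(0,1]$, set
\[
 (x_{\rm r},u_{\rm r}):=(1-\theta)(x_{\rm v},u_{\rm v})+\theta(\bar x,\bar u),
\]
and consider
\begin{equation}
\begin{aligned}
 \dot\zeta&=S\zeta+K(y-Cx_{\rm r}-C\Pi\zeta),\qquad\zeta(0)=0,\\
 u&=u_{\rm r}+\Gamma\zeta.
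\end{aligned}
\label{eq:controller}
\end{equation}

\begin{proposition}\longthmtitle{Linear construction}
\label{prop:construction}
Assume (V), (S), and (D). There are matrices $S,K,\Pi,\Gamma$, a safe exponential-polynomial trajectory $(\bar x,\bar u)$, and $\eta>0$ with the following property. For every safe $(x_{\rm v},u_{\rm v})$ and every $\theta\in(0,1]$, controller \eqref{eq:controller} keeps the ball $\|x(0)-x_{\rm r}(0)\|\leq\theta\eta$ safe. Under (V$'$), (S$'$), and (D$'$), these data can be chosen so that the same holds for \eqref{eq:disturbed} with $\|\delta(t)\|,\|\nu(t)\|\leq\theta\eta$.
\end{proposition}

\begin{proof}
Call a rational matrix \emph{$i$-tolerable} if each of its poles $\lambda$ has order at most $m_i(\lambda)$. Call an exponential polynomial $i$-tolerable if its transform is. By (V), we can fix $a<0$ below all $\Lambda_i$ and below the real parts of all eigenvalues of $A$. Poles in $\re s<a$ are tolerable in any multiplicity. We call them \emph{fast}.

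\emph{Step 1: a tolerable motion from every state.}
Let $\mathcal W$ be the space of real exponential-polynomial solutions $(x,u)$ of \eqref{eq:plant} for which each $f_i^\top x+g_i^\top u$ is $i$-tolerable. It is closed under differentiation. Let $\mathcal X$ be its space of initial states. Fast pole placement shows that $\mathcal X$ contains the reachable subspace, and hence the range of $B$. Since $\dot x(0)=Ax(0)+Bu(0)\in\mathcal X$ for $(x,u)\in\mathcal W$, the space $\mathcal X$ is $A$-invariant.

If $\mathcal X\neq\R^n$, some left eigenvector $q$ of $A$ annihilates $\mathcal X$, and so $q^\top B=0$. The real and imaginary parts of the mode given by (S) belong to $\mathcal W$. This contradicts $q^\top x(0)\neq0$. Hence $\mathcal X=\R^n$.

Take $n$ elements of $\mathcal W$ with independent initial states. Together with their derivatives, they span a finite-dimensional space. In coordinates on this space, let $S$ represent differentiation, and let $\Pi$ and $\Gamma$ return $x(0)$ and $u(0)$. Its elements are then $(\Pi e^{St}\zeta,\Gamma e^{St}\zeta)$. Thus $\Pi$ is onto, $\Pi S=A\Pi+B\Gamma$, and
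\[
 G_i(s):=(f_i^\top\Pi+g_i^\top\Gamma)(sI-S)^{-1}
\]
is $i$-tolerable.

\emph{Step 2: estimation.}
Choose $L$ so that the eigenvalues of $A-LC$ on $\R^n/\mathcal U$ are fast, and put $E(s):=(sI-A+LC)^{-1}$. On $\mathcal U$, the matrix $A-LC$ agrees with $A$. The two spectra are disjoint, so $\R^n$ is the direct sum of $\mathcal U$ and an $(A-LC)$-invariant subspace with fast eigenvalues. Therefore $CE$ has only fast poles, and $f_i^\top E$ is $i$-tolerable by (D).

Choose $K$ with $\Pi K=L$. For $e:=x-x_{\rm r}-\Pi\zeta$, equations \eqref{eq:disturbed} and \eqref{eq:controller} give
\[
 \dot e=(A-LC)e+\delta-L\nu,\qquad
 \dot\zeta=S\zeta+K(Ce+\nu).
\]
Consequently, with $*$ denoting convolution,
\begin{equation}
 h_i(x,u)=h_i(x_{\rm r},u_{\rm r})+\Psi_ie(0)+\Psi_i*\delta+\Theta_i*\nu,
 \label{eq:margin}
\end{equation}
where $\hat\Psi_i=f_i^\top E+G_iKCE$ and $\hat\Theta_i=G_iK-\hat\Psi_iL$. Both are strictly proper and $i$-tolerable.

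\emph{Step 3: the reference.}
Since $\Psi_i$ is $i$-tolerable,
\begin{equation}
 \|\Psi_i(t)\|=O\big((1+t)^{\ell_i-1}e^{\sigma_it}\big)
 \label{eq:envelope}
\end{equation}
for some $\sigma_i$ and $1\leq\ell_i\leq m_i(\sigma_i)$. Apply Theorem~\ref{thm:growth}(b) with these pairs and with $(\sigma_0,\ell_0)=(a,1)$. The resulting trajectory has $\tau>0$. Dividing by $\tau$ gives a safe trajectory $(\bar x,\bar u)$ whose margins satisfy $\bar h_i\geq\eta\|\Psi_i\|$ for some $\eta>0$. Since $h_i(x_{\rm r},u_{\rm r})\geq\theta\bar h_i$, identity \eqref{eq:margin} proves the first assertion.

For the second, carry out Steps 1 and 2 with $m_i'$ in place of $m_i$. Then $\|\Psi_i\|+\|\Theta_i\|$ has a bound of the form \eqref{eq:envelope} with $\ell_i\leq m_i'(\sigma_i)$. Integration from $0$ to $t$ preserves this bound if $\sigma_i>0$. It raises $\ell_i$ by one if $\sigma_i=0$. It gives a bounded function if $\sigma_i<0$, and $m_i(0)\geq1$ by (V$'$). In each case Theorem~\ref{thm:growth}(b) applies, and we obtain
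\[
 \bar h_i(t)\geq\eta\|\Psi_i(t)\|+\eta\int_0^t\big(\|\Psi_i\|+\|\Theta_i\|\big).
\]
Identity \eqref{eq:margin} again gives safety.
\end{proof}

The dynamics of $(e,\zeta)$ do not involve the reference, so $(x_{\rm v},u_{\rm v})$ may be generated online. One can pass the nominal input through any feasible state-feedback safety filter acting on a simulated copy of the plant. Controller \eqref{eq:controller} then turns that filter into an output-feedback filter for initial errors up to $\theta\eta$, with no further feasibility condition.

\subsection{Characterization and Required State Information}

The preceding results combine into the main theorem.

\begin{theorem}\longthmtitle{Solvability of output-feedback safety}
\label{thm:main}
Suppose the constraints hold strictly at some point.
\begin{enumerate}
\item $\mathcal K$ has nonempty interior if and only if (V) and (S) hold.
\item The system is output-feedback safe if and only if (V), (S), and (D) hold.
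\item The system is robustly output-feedback safe if and only if (V$'$), (S$'$), and (D$'$) hold.
\end{enumerate}
In 2) and 3), the controller can be taken to be a finite-dimensional LTI system with a fixed initial state.
\end{theorem}

\begin{proof}
Necessity is given by Propositions~\ref{prop:necessity} and~\ref{prop:robust}. For sufficiency in 2) and 3), use Proposition~\ref{prop:construction} with $\theta=1$. The reference is then an exponential polynomial, which is the free response of an LTI system that can be included in the controller. For sufficiency in 1), apply 2) with $C=I$, for which every $\mu_i$ equals $1$.
\end{proof}

The tolerances do not depend on $C$, so one subspace describes all adequate sensor configurations. Let $\mathcal T$ be the subspace of vectors $v$ such that, for all $i\geq1$, each pole $\lambda$ of $f_i^\top(sI-A)^{-1}v$ has order at most $m_i(\lambda)$.

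\begin{corollary}\longthmtitle{Required state information}
\label{cor:information}
Suppose $\mathcal K$ has nonempty interior. If $\mathcal U\not\subseteq\mathcal T$, no controller keeps any nonempty open set safe. If $\mathcal U\subseteq\mathcal T$, there is $c>0$ such that, for every interior point $x_0$ of $\mathcal K$, some controller keeps safe the ball about $x_0$ of radius
\[
 \frac{c\,\Delta}{1+\|x_0\|},\qquad
 \Delta:=\min\{1,\operatorname{dist}(x_0,\R^n\setminus\mathcal K)\}.
\]
\end{corollary}

\begin{proof}
The inclusion $\mathcal U\subseteq\mathcal T$ restates (D). If it holds, put $\theta:=\Delta/(2+2\|x_0-\bar x(0)\|)\leq1/2$. The point
\[
 x_{\rm v}(0):=x_0+\frac{\theta}{1-\theta}\big(x_0-\bar x(0)\big)
\]
is at distance less than $\Delta$ from $x_0$, so it starts a safe trajectory. Proposition~\ref{prop:construction} applies with $x_{\rm r}(0)=x_0$.
\end{proof}

Thus, if $\ker Z=\mathcal T$, the sensors are adequate exactly when $Zx$ is functionally observable. Output feedback then succeeds near every interior point of the viability kernel, and otherwise it succeeds near none.

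The next result locates the Hurwitz condition on $\mu_i$, which characterizes HOCBF-detectability in \cite{MMA}.

\begin{corollary}\longthmtitle{When detectability is exact}
\label{cor:hurwitz}
Let $(A,B)$ be stabilizable, and let all constraints be strict at an equilibrium. If every $\mu_i$ is Hurwitz, the system is robustly output-feedback safe. If $h_i$ is bounded on $\mathcal S$, its escape index is $(0,1)$, and robust output-feedback safety requires $\mu_i$ to be Hurwitz.
\end{corollary}

\begin{proof}
The equilibrium and \eqref{eq:upper} give (V$'$). Hence $m_i'=\infty$ in the open left half-plane. All uncontrollable eigenvalues lie there, so free responses from generalized eigenvectors verify (S$'$). Hurwitz polynomials $\mu_i$ satisfy (D$'$).

Let $h_i$ be bounded on $\mathcal S$. Adding the equilibrium to a nonnegative trajectory and normalizing $\tau$ produces a safe trajectory. Hence $h_i$ is bounded along every nonnegative trajectory, and Theorem~\ref{thm:growth}(b) gives $m_i(0)\leq1$. The index is therefore $(0,1)$, and (D$'$) excludes all roots with $\re\lambda\geq0$.
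\end{proof}

\subsection{Decidability and Complexity}

The tests can be carried out exactly. Unlike detectability, they cannot be carried out in polynomial time unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\longthmtitle{Complexity}
\label{thm:complexity}
For rational data, both properties in Definition~\ref{def:safety} are decidable. Both are NP-hard, even when $(A,B)$ is controllable, all constraints are strict at the origin, and $\dim\mathcal U=1$.
\end{theorem}

\begin{proof}
The Smith form gives $R_J$. Quantifier elimination over the reals gives $\Sigma_J$, whose finite endpoints are algebraic, and a support for Case B. In Case C, the orders have a computable bound, so $k_i$ is found from finitely many linear feasibility problems with algebraic coefficients. This yields the indices, and hence decides (V), (V$'$), (D), and (D$'$).

For (S), let the columns of $Q$ be a basis of the vectors $q$ associated with an uncontrollable eigenvalue $\lambda$. The condition says that $Q^\top x(0)$ takes every value over the modes with $\tau=0$ and $\ord h_i\leq m_i(\lambda)$. Each finite order bound is the equation $(\partial-\lambda)^{m_i(\lambda)}h_i=0$. For each coordinate vector $v$, Lemma~\ref{lem:solve} decides whether $Q^\top x=ve^{\lambda t}$ is attainable. The same applies to (S$'$).

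For hardness, take a subset-sum instance $\sum_{k=1}^Na_kb_k=a_0$, $b_k\in\{0,1\}$, with positive integers $a_0,\ldots,a_N$. We adapt the encoding in \cite{Matsui}. The measured states are $\sigma$, $b_k$, and $c_{kl}$ for $k<l$, each an integrator with its own input. One further state obeys $\dot\xi=\xi+u_0$ and is not measured. Put
\[
 z:=\sum_k6^kb_k,\qquad
 Y:=\sum_k36^kb_k+2\sum_{k<l}6^{k+l}c_{kl}.
\]
Require each of the following linear forms in the state and input to be at least $-1$:
\begin{gather*}
 \sigma\pm\xi,\quad b_k,\quad\sigma-b_k,\quad c_{kl},\quad c_{kl}-b_k-b_l+\sigma,\\
 \pm\Big(\sum_ka_kb_k-a_0\sigma\Big),\quad\pm(\dot\sigma-z),\quad\dot z-Y.
\end{gather*}
The system is controllable and the origin is a strictly safe equilibrium, so (V), (V$'$), (S), and (S$'$) hold. The first two constraints have $\mu_i=s-1$, and all others have $\mu_i=1$. Both safety properties are thus equivalent to $m_1(1),m_2(1)\geq1$.

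Suppose $b^*$ solves the instance, and let $\lambda:=\sum_k6^kb_k^*\geq6$. The mode with $\tau=\xi=0$ and $(\sigma,b_k,c_{kl})=e^{\lambda t}(1,b_k^*,b_k^*b_l^*)$ is nonnegative, and $h_1=h_2=e^{\lambda t}$. Hence $\Lambda_1,\Lambda_2\geq6$, and both properties hold.

Conversely, suppose $m_1(1)\geq1$. Then $\Lambda_1\geq1$, so $\Sigma_{\{0,\ldots,p\}}$ contains some $\lambda\geq1$. Some real mode therefore has $h=ve^{\lambda t}$ with $0\neq v\geq0$. Its constant component $\tau$ is zero. Each state is a linear combination of the margins, and hence a constant multiple of $e^{\lambda t}$. If $\sigma=0$, the constraints force $\xi$, all $b_k$, and then all $c_{kl}$ to vanish, contradicting $v\neq0$.

Normalize $\sigma(0)=1$ and evaluate at $t=0$. Then $b_k\in[0,1]$, $\sum_ka_kb_k=a_0$, $z=\lambda$, and $Y\leq\lambda z=z^2$. The lower bounds on $c_{kl}$ give
\[
 b_kb_l-c_{kl}\leq\min\{b_l,1-b_l\}\leq2b_l(1-b_l).
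\]
Using $\sum_{k<l}6^k<6^l/5$, we obtain
\begin{align*}
 Y-z^2&=\sum_l36^lb_l(1-b_l)-2\sum_{k<l}6^{k+l}(b_kb_l-c_{kl})\\
 &\geq\frac15\sum_l36^lb_l(1-b_l).
\end{align*}
Since $Y\leq z^2$, every $b_l$ is $0$ or $1$, and the instance is solvable.
\end{proof}

\section{Examples}
\label{sec:examples}

This section applies Theorem~\ref{thm:main} to two controllable systems.

\emph{Polynomial thresholds.}
A vehicle with $\dot x_1=x_2$ and $\dot x_2=u$ must stay above the floor $x_1\geq0$. Add the constraints $|u|\leq1$, $|x_2|\leq1$, and $x_1\leq1$ one after another. The fastest safe growth of $x_1$ is quadratic, linear, and constant, respectively. By Theorem~\ref{thm:growth}, the floor has index $(0,3)$, $(0,2)$, and $(0,1)$. Every added constraint has index $(0,1)$ by Corollary~\ref{cor:hurwitz}.

Without sensors, the position and speed constraints have $\mu_i=s^2$ and $\mu_i=s$. A velocity sensor reduces these to $s$ and $1$, and a position sensor reduces both to $1$. Table~\ref{tab:sensors} lists the weakest adequate option among the three. In the second row, for example, a noisy velocity sensor suffices for all time although the floor constraint is not HOCBF-detectable.

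\begin{table}[t]
\centering
\caption{Weakest adequate sensor for the double integrator}
\label{tab:sensors}
\begin{tabular}{lccc}
\hline
Constraints & Floor index & Undisturbed & Robust\\
\hline
$x_1\geq0$, $|u|\leq1$ & $(0,3)$ & none & none\\
and $|x_2|\leq1$ & $(0,2)$ & none & velocity\\
and $x_1\leq1$ & $(0,1)$ & velocity & position\\
\hline
\end{tabular}
\end{table}

\emph{Exponential thresholds.}
For real $\alpha$ and $\beta$, consider
\begin{gather*}
 \dot x_1=\beta x_1+x_2,\qquad\dot x_2=x_1+\beta x_2-u_1,\\
 \dot x_3=\alpha x_3+u_2,\qquad y=x_1,
\end{gather*}
with $h_1=x_1+x_3$, $h_2=x_1-x_3$, and $h_3=u_1$. Since all $d_i$ vanish, $h_0$ decouples and has index $(0,1)$. The other margins satisfy the single relation
\[
 \big((\partial-\beta)^2-1\big)(h_1+h_2)+2h_3=0,
\]
so $\Sigma_{\{1,2,3\}}=[\beta-1,\beta+1]$. For $h_i=P_i(t)e^{(\beta+1)t}$, the relation becomes $(\partial^2+2\partial)(P_1+P_2)+2P_3=0$. Eventual nonnegativity forces $P_1$ and $P_2$ to be constant and $P_3=0$. Case C gives $h_1$ and $h_2$ the index $(\beta+1,1)$, and Case B then gives $h_3$ the index $(\beta+1,0)$.

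Hence $\mathcal K$ always has nonempty interior. Since $\mu_1=\mu_2=s-\alpha$ and $\mu_3=1$, the system is output-feedback safe exactly when $\alpha\leq\beta+1$. For $(\alpha,\beta)=(1,0)$, it is robustly safe although an unstable hidden mode enters two constraints with opposite signs. For $(\alpha,\beta)=(-1,-3)$, the matrix $A$ is Hurwitz, yet no output-feedback controller keeps an open set safe. Detectability is thus neither necessary nor sufficient for passing from state to output feedback.

\section{Conclusion}
\label{sec:conclusion}

For LTI systems with strictly feasible affine constraints, the escape indices determine whether any output-feedback controller can keep an open set of states safe, with or without small disturbances and noise. They specify which unobservable modes each constraint can tolerate, and an LTI controller exists whenever any controller does. The size of the largest tolerable uncertainty, disturbances confined to prescribed channels, and nonlinear dynamics remain to be studied.

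\end{document}
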